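# How Many Spectrally Normalized Discriminators Does Convex Duality Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex duality framework of Farnia and Tse interprets a generative adversarial network (GAN) whose discriminator set is convex. To cover neural nets, they approximate the convex hull of a set of Lipschitz nets on $k$ inputs by averages of $O(k\log(1/\epsilon)/\epsilon^2)$ nets. We ask how far the factor $k$ can be reduced when Lipschitzness is enforced by spectral normalization, a regularizer their analysis recommends. We prove that its exponent cannot be reduced: ReLU nets with one hidden layer of width $k$ can require $k^{1-o(1)}/\epsilon^2$ discriminators, already at an accuracy $\epsilon=k^{-o(1)}$. In the other direction, the factor drops to $o(k)$ at every fixed depth and linear width, whereas it is $\Theta(k)$ when depth is unrestricted. At a fixed accuracy, nets of polynomial size can require $k^{1/2-o(1)}$ discriminators. The lower bounds come from error-correcting codes. The upper bound comes from an exact way of passing Gaussian noise through a ReLU layer.

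## 1 Introduction

A GAN [2] fits a generator $G$ to data by playing it against a set $\mathcal F$ of discriminators. Farnia and Tse [1] explain what this game minimizes when $\mathcal F$ is convex. For a divergence $d$ with conjugate $d^*$, they prove

$$\max_{D\in\mathcal F}\ \mathbb E_{P_{\mathbf X}}[D]-d^*_{P_{G(\mathbf Z)}}(D)=\min_Q\Big\{d(P_{G(\mathbf Z)},Q)+\max_{D\in\mathcal F}\big(\mathbb E_{P_{\mathbf X}}[D]-\mathbb E_Q[D]\big)\Big\}.\tag{1}$$

Sets of neural nets are rarely convex, so [1] proposes averaging several discriminators. Consider any set of nets that are 1-Lipschitz and bounded by 1 on the unit ball of $\mathbb R^k$. By [1, Theorem 4], each function in its convex hull is uniformly within $\epsilon$ of an average of

$$m=O\big(k\log(1/\epsilon)/\epsilon^2\big)\tag{2}$$

members. For images, $k$ is the number of pixels, which makes (2) very large.

For arbitrary Lipschitz functions the factor $k$ is easily seen to be necessary, because their values can be prescribed freely on exponentially many separated points. Practical discriminators are more constrained. Spectral normalization [3], which [1] uses in its experiments, bounds the operator norm of every weight matrix. Constraints of this kind often remove the dimension. Nets with one hidden layer and bounded path norm need only $O(1/\epsilon^2)$ terms, by the contraction inequality. Quadratic forms of bounded operator norm need $O(\log k/\epsilon^2)$, by matrix concentration. Does spectral normalization give a similar saving?

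We show that it gives a saving at bounded depth, but only a subpolynomial one. Let $\tau(k,d,h)$ be the best constant in the error bound $\sqrt{\tau/m}$ for sets of spectrally normalized nets with $d$ hidden layers of width $h$. Our main result is

$$k^{1-o(1)}\le\tau(k,d,k)=o(k)\quad\text{for every fixed }d\ge1,\qquad\quad\sup_d\tau(k,d,k)=\Theta(k).\tag{3}$$

For the lower bound, each discriminator reads a different part of a message from its encoding, and no small subset can stand in for the rest. For the upper bound, we show that a net of bounded depth can be evaluated from an input corrupted by noise much larger than the input itself. Such an observation carries only $o(k)$ bits. We also give lower bounds at a fixed accuracy, and a Wasserstein game in which averaging $k^{1-o(1)}$ discriminators closes none of the gap in (1).

## 2 Discriminator Sets and Mixtures

### 2.1 Spectrally normalized nets

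Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^k$, let $\|\cdot\|_\infty$ be the supremum norm on $\mathcal B$, and let $\sigma(t)=\max(t,0)$. We write $\|\cdot\|$ for Euclidean and operator norms. The class $\mathcal N(k,d,h)$ consists of the functions

$$f(\mathbf x)=\langle\mathbf u,\mathbf z_d\rangle+b_0,\qquad\mathbf z_0=\mathbf x,\qquad\mathbf z_j=\sigma(W_j\mathbf z_{j-1}+\mathbf b_j)\in\mathbb R^h,$$

with $\|W_j\|\le1$, $\|\mathbf u\|\le1$ and $f(0)=0$. They are 1-Lipschitz and bounded by 1 on $\mathcal B$. Smaller nets belong to the class after padding with zero neurons and identity layers. As in [1], the weights may be restricted to any feasible set, so a discriminator set is any $\mathcal F\subseteq\mathcal N(k,d,h)$.

### 2.2 Mixture size

Define

$$e_m(\mathcal F)=\sup_{\bar f\in\operatorname{conv}\mathcal F}\ \inf_{f_1,\dots,f_m\in\mathcal F}\Big\|\bar f-\frac1m\sum_{i=1}^mf_i\Big\|_\infty,\qquad\tau(k,d,h)=\sup_{\mathcal F\subseteq\mathcal N(k,d,h)}\ \sup_m\ m\,e_m(\mathcal F)^2.$$

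The quantity $\tau$ is nondecreasing in each argument.

Our lower bounds also allow unequal weights. Let $m(\mathcal F,\epsilon)$ be the least $m$ such that every $\bar f\in\operatorname{conv}\mathcal F$ is within $\epsilon$ of a convex combination of $m$ members of $\mathcal F$. Then

$$\tau(k,d,h)\ge\big(m(\mathcal F,\epsilon)-1\big)\epsilon^2.\tag{4}$$

The letters $c,C$ denote positive absolute constants, and we put

$$\omega=\exp\sqrt{\log k\,\log\log k}=k^{o(1)}.$$

## 3 One hidden layer: the exponent of the dimension is optimal

**Theorem 1.** *For all large $k$ and all $\epsilon\in[e^{-\omega},\omega^{-8}]$, there is a finite $\mathcal F\subseteq\mathcal N(k,1,k)$ with*

$$m(\mathcal F,\epsilon)\ge\frac{k}{\omega^{17}\epsilon^2}.$$

*In particular, $\tau(k,1,k)\ge k/\omega^{18}$.*

*Proof.* See Section 8.1.

Thus no bound $k^{1-\delta}\operatorname{poly}(1/\epsilon)$ with $\delta>0$ can replace (2), and neither can a bound $\operatorname{poly}(k)/\epsilon^{2-\delta}$.

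The accuracy in Theorem 1 tends slowly to zero. At a fixed accuracy, the question meets an old problem of coding theory. A map $\{0,1\}^N\to\{0,1\}^k$ is a *$(q,\delta,\eta)$-locally decodable code* [4] if each message bit can be recovered with probability at least $\frac12+\eta$ by $q$ nonadaptive queries to any word within Hamming distance $\delta k$ of the codeword.

**Theorem 2.** *If such a code exists, then some $\mathcal F\subseteq\mathcal N(k,1,qk^q)$ satisfies $m(\mathcal F,\epsilon)>N/2$ for all $\epsilon<\eta\delta/(2^{q/2+1}q^{5/2})$.*

*Proof.* See Section 8.2.

**Example 1.** By [7, Theorem 25(c)], which improves on [8], there are binary codes with $q=3$, absolute constants $\delta,\eta>0$, and length $\exp\exp(O((\log\log N)^2))$. Hence, at an absolute accuracy $\epsilon_0>0$, one hidden layer can require

$$\exp\exp\big(c\sqrt{\log\log k}\big)$$

discriminators. This exceeds every power of $\log k$.

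Conversely, an upper bound of $k^{o(1)}$ at every fixed accuracy would show that all binary constant-query codes have superpolynomial length. To our knowledge, that is open.

## 4 Bounded depth: the linear factor is not tight

Theorem 1 leaves room for a subpolynomial saving, and there is one. Let $L_d$ be the $d$-fold iterated logarithm of $k$, with $L_0=k$.

**Theorem 3.** *We have $\tau(k,d,h)\le Ck$ for all $k,d,h$. For each fixed $d$ and all large $k$,*

$$\tau(k,d,k)\le C_d\,k\,\frac{\log L_d}{\sqrt{L_d}}.$$

*For $d=1$, this bound holds for $\tau(k,1,h)$ at every width $h$.*

*Proof.* See Section 8.3.

Since $\tau(k,d,h)\le\tau(h,d,h)$ for $h\ge k$, the factor is $o(k)$ whenever the depth is fixed and the width is $O(k)$. We do not determine its exact subpolynomial order, nor whether it remains $o(k)$ for much wider nets with $d\ge2$.

The main difficulty is composition. Deconvolution gives a nearly unbiased estimate of one neuron from a noisy input. Its error is not Gaussian, however, so the step cannot be repeated at the next layer. Lemma 5 gives a randomized procedure whose output is *exactly* a slightly perturbed activation plus independent Gaussian noise. That procedure can be iterated through dense layers.

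## 5 Deep nets: polynomial lower bounds at a fixed accuracy

The depth restriction in Theorem 3 is necessary. Depth also yields polynomial lower bounds without sending $\epsilon$ to zero.

**Theorem 4.** *For all large $k$:*

*(a) Some $\mathcal F\subseteq\mathcal N(k,2^k,k)$ has $m(\mathcal F,1/25)\ge k/20$.*

*(b) Some $\mathcal F\subseteq\mathcal N(k,k^C,k^C)$ has $m(\mathcal F,1/25)\ge k^{1/2-o(1)}$.*

*Proof.* See Section 8.4.

Theorems 1, 3 and 4(a), together with (4), prove (3).

## 6 Lower bound applied to the duality framework

Not every GAN objective needs uniform approximation. The f-GAN objective involves only expectations of $D$ and $f^*\circ D$. When $f^*$ is Lipschitz on the range of the discriminators, sampling $m$ of them loses $O(m^{-1/2})$ in any dimension.

Transport objectives are different because they contain a supremum over inputs. For the cost $\|\mathbf x-\mathbf y\|^2$ on a compact set $\mathcal X$, [1, Theorem 3] identifies the objective on the left of (1) as

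$$J(D)=\mathbb E[D(\mathbf X)]-\mathbb E\Big[\sup_{\mathbf y\in\mathcal X}D(\mathbf y)-\|G(\mathbf Z)-\mathbf y\|^2\Big].$$

**Theorem 5.** *For all large $k$, there are a finite $\mathcal X$ in the unit ball of $\mathbb R^{k+2}$, data and generator distributions on $\mathcal X$, and a finite $\mathcal F\subseteq\mathcal N(k+2,1,k+1)$ such that*

$$\max_{D\in\operatorname{conv}\mathcal F}J(D)=W_2^2(P_{G(\mathbf Z)},P_{\mathbf X})=\tfrac18,$$

*while $J(D)=\frac18(1-\omega^{-7})$ for every convex combination $D$ of at most $k/\omega^3$ members of $\mathcal F$.*

*Proof.* See Section 8.5.

The right side of (1) is the same for $\mathcal F$ and its convex hull. In this example, therefore, (1) fails by the same amount for $k^{1-o(1)}$ averaged discriminators as for a single one.

## 7 Related Work

Bounds such as (2) are approximate Carathéodory theorems, and the sampling proof goes back to Maurey. [9] improves on sampling for $\ell_p$ balls using discrepancy theory. [10] obtains nearly optimal uniform rates for shallow nets in fixed dimension, where the terms being selected are single neurons. [11] uses finite mixtures to construct approximate GAN equilibria. For spectral constraints, [12] bounds a supremum over nets at given inputs, whereas our supremum is over inputs for given nets. [13] identifies limits on the expressivity of norm-constrained ReLU nets. We know of no earlier lower bound on mixture size specific to spectrally normalized nets, and no earlier $o(k)$ bound for them.

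The closest work is that of Briët, Dvir and Gopi [5], following Briët, Naor and Regev [6]. The idea that the decoders of a locally decodable code have an average that is hard to approximate is theirs. Theorem 2 combines the argument of [5, Theorem 1.5] with our Lemma 1. Theorem 1 further uses the fact that Lemma 1 loses only a polynomial in the number of queries, and adds a product construction to obtain $\epsilon^{-2}$. Theorem 3 is analogous to the result of [4] that constant-query codes cannot have constant rate. The proof in [4] samples coordinates and relies on the decoder reading few of them, which a dense layer does not do.

Several tools are borrowed. Lemma 4 is the deconvolution kernel of [14], and the change of measure in Lemma 3 is the PAC-Bayesian method [16]. Lou, Bresler and Pananjady [15] use signed kernels to reduce one location model to another. Lemma 5 is a reduction of this kind, made exact by adding a rare heavy-tailed perturbation to the target. Theorem 4(b) uses a local polytope as in linear programming decoding [17], and the gradient-step layers of [18].

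## 8 Appendix

### 8.1 Proof of Theorem 1

For $\mathbf c\in\{0,1\}^k$, let $\operatorname{par}_S(\mathbf c)\in\{0,1\}$ be the parity of the coordinates in $S$.

**Lemma 1.** *Let $R=\sum_Sa_S\operatorname{par}_S$ be a sum over $T$ nonempty sets of size at most $q$. Suppose $\sum_{S\ni j}|a_S|\le A/k$ for every coordinate $j$. Then some $f\in\mathcal N(k,1,qT)$ satisfies*

$$f(\mathbf c/\sqrt k)=\frac{R(\mathbf c)}{2Aq^{3/2}}\qquad\text{for all }\mathbf c\in\{0,1\}^k.$$

*Proof.* The parity of an integer $z\in[0,q]$ equals $\sum_{l=0}^{q-1}\lambda_l\sigma(z-l)$, where $\lambda_0=1$ and $\lambda_l=2(-1)^l$ for $l\ge1$. Put $t_S=\sqrt{|a_S|/A}$. For each pair $(S,l)$, use the neuron and output weight

$$\sigma\Big(\frac{t_S}q\Big(\sqrt k\sum_{j\in S}x_j-l\Big)\Big),\qquad u_{S,l}=\frac{\operatorname{sign}(a_S)\,t_S\lambda_l}{2\sqrt q}.$$

This gives the stated values, and $f(0)=0$. By Cauchy–Schwarz,

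$$\|W\mathbf x\|^2=\frac kq\sum_St_S^2\Big(\sum_{j\in S}x_j\Big)^2\le k\sum_jx_j^2\sum_{S\ni j}t_S^2\le\|\mathbf x\|^2.$$

Finally, $\|\mathbf u\|^2\le\sum_St_S^2\le\sum_j\sum_{S\ni j}t_S^2\le1$. ∎

**The code.** We use the trace of a Reed–Muller code. Choose $p=2^a\in[\omega,2\omega)$, and define $r$ by $p^r\le k/(3\omega)<p^{r+1}$. For large $k$ we have $2\le r\le\sqrt{\log k/\log\log k}$, so $r^r\le\sqrt\omega$.

Let $V$ be the space of polynomial functions on $\mathbb F_p^r$ of total degree at most $p-2$. Let $\mathcal C=\{\operatorname{Tr}\circ P:P\in V\}$, where $\operatorname{Tr}:\mathbb F_p\to\mathbb F_2$ is the trace. If $e_1,\dots,e_a$ is a basis of $\mathbb F_p$ over $\mathbb F_2$, then $P\mapsto(\operatorname{Tr}(e_jP))_{j\le a}$ embeds $V$ in $\mathcal C^a$. Therefore

$$N:=\dim_{\mathbb F_2}\mathcal C\ge\dim_{\mathbb F_p}V=\binom{p-2+r}r\ge(p/r)^r\ge\frac k{6\omega^{5/2}}.$$

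Choose coordinates $v_1,\dots,v_N$ on which $\mathcal C$ takes every binary pattern.

A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. So the bit of a codeword at $v_i$ equals the parity of the other $p-1$ bits on any line through $v_i$. These punctured lines are disjoint, and their number is

$$T=\frac{p^r-1}{p-1}\ge p^{r-1}\ge\frac k{12\omega^3}.$$

**The discriminators.** Put $\gamma=\omega^{-7}$, and let $1\le\ell\le3\omega$ be an integer. For $\mathbf s\in\{0,1\}^{N\times\ell}$, concatenate $\ell$ codewords, the $j$th having bit $s_{ij}$ at $v_i$. Pad with zeros to length $k$ and divide by $\sqrt k$. Call the result $\mathbf x_{\mathbf s}\in\mathcal B$.

Fix $i\le N$ and a nonempty $I\subseteq[\ell]$. For each punctured line through $v_i$, take the union of its copies in the codewords indexed by $I$. This gives $T$ disjoint sets of size at most $q=\ell(p-1)\le6\omega^2$, each of parity $\bigoplus_{j\in I}s_{ij}$.

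Apply Lemma 1 with $a_S=1/T$ and $A=k/T\le12\omega^3$. The width is $qT\le\ell p^r\le k$, and $2Aq^{3/2}\le C\omega^6$. After shrinking the output weights, we obtain $f_{i,I}\in\mathcal N(k,1,k)$ with

$$f_{i,I}(\mathbf x_{\mathbf s})=2\gamma\bigoplus_{j\in I}s_{ij}.\tag{5}$$

Let $\mathcal F$ consist of these $n=N(2^\ell-1)$ nets, and let $\bar f$ be their average.

**The error of a small mixture.** Let $\hat f=\sum w_{i,I}f_{i,I}$ be a convex combination with at most $n/2$ nonzero weights. Put $y_{i,I}=w_{i,I}-1/n$. These numbers sum to zero, so (5) gives

$$(\hat f-\bar f)(\mathbf x_{\mathbf s})=-\gamma\sum_{i=1}^N\ \sum_{I\ne\emptyset}y_{i,I}(-1)^{\sum_{j\in I}s_{ij}}.$$

The $i$th inner sum depends only on row $i$ of $\mathbf s$. For a uniformly random row, its variance is $\|\mathbf y_i\|^2=\sum_Iy_{i,I}^2$. Its maximum and minimum therefore differ by at least $2\|\mathbf y_i\|$. The rows can be chosen separately, and so

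$$\|\hat f-\bar f\|_\infty\ge\gamma\sum_i\|\mathbf y_i\|.$$

Let $n_i<2^\ell$ count the sets $I$ with $w_{i,I}=0$. Then $\|\mathbf y_i\|\ge\sqrt{n_i}/n$ and $\sum_in_i\ge n/2$. Hence

$$\|\hat f-\bar f\|_\infty\ge\frac\gamma n\sum_i\sqrt{n_i}>\frac\gamma2\,2^{-\ell/2}.$$

Take the largest $\ell$ with $2^\ell\le(\gamma/(2\epsilon))^2$. The range of $\epsilon$ ensures $1\le\ell\le3\omega$. The error then exceeds $\epsilon$, so for large $k$,

$$m(\mathcal F,\epsilon)>\frac n2\ge\frac{N2^\ell}4\ge\frac{N\gamma^2}{32\epsilon^2}\ge\frac k{\omega^{17}\epsilon^2}.$$

The bound on $\tau$ follows from (4). ∎

### 8.2 Proof of Theorem 2

Say that $f_1,\dots,f_N$ *read $N$ bits with margin $\gamma$* if there are thresholds $\theta_i$ and points $\mathbf x_{\mathbf s}\in\mathcal B$, for $\mathbf s\in\{0,1\}^N$, such that $f_i(\mathbf x_{\mathbf s})\ge\theta_i+\gamma$ when $s_i=1$ and $f_i(\mathbf x_{\mathbf s})\le\theta_i-\gamma$ when $s_i=0$.

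**Lemma 2.** *In this case, $m(\{f_1,\dots,f_N\},\epsilon)>N/2$ for all $\epsilon<\gamma$.*

*Proof.* Let $\mathbf w$ be a probability vector with at most $N/2$ nonzero entries, and put $y_i=w_i-1/N$. Then $\|\mathbf y\|_1\ge1$. Let $\mathbf s$ indicate the positive entries of $\mathbf y$, and let $\mathbf s'$ be its complement. The values of $\sum_iy_if_i$ at $\mathbf x_{\mathbf s}$ and $\mathbf x_{\mathbf s'}$ differ by at least $2\gamma\|\mathbf y\|_1$. Thus $\|\sum_iy_if_i\|_\infty\ge\gamma$. ∎

We use the following result of [4], stated as Theorem 1.9 in [5]. A $(q,\delta,\eta)$-locally decodable code has nonadaptive $q$-query decoders that succeed on uncorrupted codewords with probability at least $\frac12+\eta$ and query each coordinate with probability at most $q/(\delta k)$.

Let $R_i(\mathbf c)$ be the probability that the $i$th decoder outputs 1 on $\mathbf c$. Given the query set, this probability is a $[0,1]$-valued function of at most $q$ bits. By Parseval and Cauchy–Schwarz, it equals a constant plus a combination of parities of those bits whose coefficients have absolute sum at most $2^{q/2}$.

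Averaging over the query set shows that $R_i-R_i(0)$ satisfies Lemma 1 with $A=2^{q/2}q/\delta$ and $T\le k^q$. The resulting nets read $N$ bits with margin $\eta/(2Aq^{3/2})$. Lemma 2 finishes the proof. ∎

### 8.3 Proof of Theorem 3

Below, $g$ and $\mathbf g$ denote standard Gaussian variables and vectors, and $\varphi$ is the standard Gaussian density.

**Lemma 3.** *Let $\mathcal F\subseteq\mathcal N(k,d,h)$ and $\alpha,\Delta\in(0,1]$. Suppose that for each $f\in\mathcal F$ there is a measurable $\psi:\mathbb R^k\to[-1,1]$ with $|\mathbb E\psi(\mathbf x+\Delta\mathbf g)-f(\mathbf x)|\le\alpha$ on $\mathcal B$. Then, for every $m$,*

$$m\,e_m(\mathcal F)^2\le C\big(\Delta^{-2}+k\alpha^2\log(3/\alpha)\big).$$

*Proof.* Sample $m$ nets independently from the weights defining $\bar f$. By symmetrization,

$$e_m(\mathcal F)\le\frac2m\sup_{f_1,\dots,f_m\in\mathcal F}\mathbb E\|S\|_\infty,\qquad S=\sum_i\xi_if_i,$$

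where the $\xi_i$ are independent uniform signs.

For $j\ge0$, let $\mathcal B_j\subseteq\mathcal B$ be an $\alpha2^{-j}$-covering with at most $(3\cdot2^j/\alpha)^k$ points. Link each point of $\mathcal B_{j+1}$ to a nearest point of $\mathcal B_j$. The increment of $S$ along a link is subgaussian with variance proxy $m\alpha^24^{-j}$. Summing the expected maxima over $j$ gives

$$\mathbb E\|S\|_\infty\le\mathbb E\max_{\mathcal B_0}|S|+C\alpha\sqrt{mk\log(3/\alpha)}.$$

Put $\tilde S(\mathbf x)=\sum_i\xi_i\,\mathbb E_{\mathbf g}\psi_i(\mathbf x+\Delta\mathbf g)$. At each point, $S-\tilde S$ has variance proxy $m\alpha^2$. Hence $\mathbb E\max_{\mathcal B_0}|S-\tilde S|\le C\alpha\sqrt{mk\log(3/\alpha)}$.

For $\mathbf x\in\mathcal B$, the KL-divergence of $\mathbf x+\Delta\mathbf g$ from $\Delta\mathbf g$ is at most $1/(2\Delta^2)$. The Donsker–Varadhan inequality therefore gives, for $\lambda>0$,

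$$\lambda\|\tilde S\|_\infty\le\frac1{2\Delta^2}+\log\mathbb E_{\mathbf g}\Big[2\cosh\Big(\lambda\sum_i\xi_i\psi_i(\Delta\mathbf g)\Big)\Big].$$

By Jensen's inequality, the last term has expectation at most $\log2+\lambda^2m/2$. Taking $\lambda=1/(\Delta\sqrt m)$ yields $\mathbb E\|\tilde S\|_\infty\le2\sqrt m/\Delta$. Adding the three estimates proves the lemma. ∎

The choice $\psi=0$, $\alpha=\Delta=1$ proves $\tau\le Ck$. To do better, we need $\alpha\to0$ and $\Delta\sqrt k\to\infty$.

**Lemma 4.** *There are a random variable $\zeta$ with $\mathbb E\zeta^2\le1$ and a constant $C_0$ with the following property. For each $\beta\ge1$, some real function $\kappa$ satisfies*

$$\int\kappa=1,\qquad\int|\kappa(t)|(1+|t|)^8\,dt\le e^{C_0\beta^2},$$

*and, for every Lipschitz $H$ and every $z\in\mathbb R$,*

$$\mathbb E\int\kappa(t)H(z+\beta g+t)\,dt=\mathbb EH(z+\zeta).\tag{6}$$

*Proof.* Square the inverse Fourier transform of a nonzero, real, even, smooth function of compact support. After normalization and dilation, this is an even Schwartz probability density $\rho$ with second moment at most 1. Its Fourier transform $\hat\rho$ is smooth and compactly supported. Let $\zeta\sim\rho$, and define $\kappa$ by $\hat\kappa(\lambda)=\hat\rho(\lambda)e^{\beta^2\lambda^2/2}$.

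The convolution of $\kappa$ with the density of $\beta g$ is $\rho$, which gives (6) and $\int\kappa=1$. The derivatives of $\hat\kappa$ up to order ten are bounded by $e^{C\beta^2}$ and supported in a fixed interval. Integration by parts gives $|\kappa(t)|\le e^{C\beta^2}(1+|t|)^{-10}$, with a larger $C$. ∎

**Lemma 5.** *There is a constant $C_1\ge C_0$ with the following property. For $\beta\ge1$, put $b=e^{C_1\beta^2}$. There are a random variable $\zeta'$ with $\mathbb E\zeta'^2=1$ and a Markov kernel, neither depending on $z$, such that for every $z\in\mathbb R$ the kernel maps the law of $z+\beta g$ to the law of*

$$\sigma(z+\zeta)+\zeta'+bg,$$

*where $\zeta,\zeta',g$ are independent.*

*Proof.* By taking $C_1$ large, we may assume that $b$ exceeds any given absolute constant. Let $\Theta$ have density $\theta(t)=\frac32(1+|t|)^{-4}$, so that $\mathbb E\Theta^2=1$. Let $\zeta'$ equal $b\Theta$ with probability $b^{-2}$, and 0 otherwise. Then $\zeta'+bg$ has density $\pi(v)=\pi_1(v/b)/b$, where

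$$\pi_1=(1-b^{-2})\varphi+b^{-2}\theta_1,\qquad\theta_1=\theta*\varphi.$$

We first prove that $\pi$ varies slowly:

$$\Big|\frac{\pi(v+t)}{\pi(v)}-1\Big|\le b^{-1/2}(1+|t|)^8\qquad\text{for all }v,t.\tag{7}$$

The density $\theta_1$ is within constant factors of $(1+|v|)^{-4}$, and $|\theta_1'|\le4\theta_1$. Hence

$$\frac{|\pi_1'(v)|}{\pi_1(v)}\le4+|v|\min\Big\{1,\frac{b^2\varphi(v)}{\theta_1(v)}\Big\}\le C\sqrt{\log b}.$$

For the last step, use the first entry of the minimum when $|v|\le3\sqrt{\log b}$. Otherwise use the second, together with $b^2\le e^{2v^2/9}$. It follows that $\log\pi$ is $b^{-3/4}$-Lipschitz. For $|t|\le b^{3/4}$, the left side of (7) is therefore at most $2|t|b^{-3/4}$.

For $|t|>b^{3/4}$, use the bounds $cb^{-2}(1+|v|)^{-4}\le\pi_1(v)\le C(1+|v|)^{-4}$. They show that the left side of (7) is at most $Cb^2(1+|t|)^4\le Cb^{-1}(1+|t|)^8$. This proves (7).

Now define

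$$K(y,y')=\int\kappa(t)\,\pi\big(y'-\sigma(y+t)\big)\,dt.$$

Its integral over $y'$ is 1. Since $|\sigma(y+t)-\sigma(y)|\le|t|$, (7) gives

$$\frac{K(y,y')}{\pi(y'-\sigma(y))}\ge1-b^{-1/2}\int|\kappa(t)|(1+|t|)^8\,dt\ge0,$$

provided $C_1\ge2C_0$. Thus $K$ is a Markov kernel. By (6), its output density on input $z+\beta g$ is $\mathbb E\,\pi(y'-\sigma(z+\zeta))$, as required. ∎

**Parameters.** Put $c_1=1/(2\sqrt{C_1})$ and

$$\beta_0=c_1\sqrt{L_d},\qquad\beta_j=e^{C_1\beta_{j-1}^2},\qquad\eta=\beta_0^{-1/2},\qquad a=\frac\eta{\sqrt k},\qquad\Delta=a\beta_0=\sqrt{\frac{\beta_0}k}.$$

For large $k$ we have $\beta_0\ge1$, and induction gives $\beta_j\le L_{d-j}^{1/4}\le c_1\sqrt{L_{d-j}}$ for $1\le j\le d$. In particular, $\beta_d\le k^{1/4}$.

**Depth $d$ and width $k$.** Fix $f\in\mathcal N(k,d,k)$ and $\mathbf x\in\mathcal B$. Define perturbed activations by

$$\tilde{\mathbf z}_0=\mathbf x,\qquad\tilde{\mathbf z}_j=\sigma(W_j\tilde{\mathbf z}_{j-1}+\mathbf b_j+a\boldsymbol\zeta_j)+a\boldsymbol\zeta_j'.$$

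All coordinates of the perturbations are independent, with the laws given by Lemma 5 for $\beta=\beta_{j-1}$. Each of $a\boldsymbol\zeta_j$ and $a\boldsymbol\zeta_j'$ has expected norm at most $a\sqrt k=\eta$. The layers are 1-Lipschitz, so $\mathbb E\|\tilde{\mathbf z}_d-\mathbf z_d\|\le2d\eta$.

Start from $\mathbf Y_0=\mathbf x+\Delta\mathbf g$. Without access to $\mathbf x$, we generate $\mathbf Y_j$ with the law of $\tilde{\mathbf z}_j+a\beta_j\mathbf g$, where $\mathbf g$ is independent of $\tilde{\mathbf z}_j$. Given $\mathbf Y_{j-1}$, draw a fresh Gaussian vector $\mathbf g'$ and form

$$W_j\mathbf Y_{j-1}+\mathbf b_j+a\beta_{j-1}(I-W_jW_j^\top)^{1/2}\mathbf g'.$$

The square root exists because $\|W_j\|\le1$. Conditionally on $\tilde{\mathbf z}_{j-1}$, this vector is Gaussian with mean $W_j\tilde{\mathbf z}_{j-1}+\mathbf b_j$ and covariance $a^2\beta_{j-1}^2I$. Divide it by $a$, apply the kernel of Lemma 5 independently to each coordinate, and multiply by $a$. By positive homogeneity of $\sigma$, the result has the law required of $\mathbf Y_j$.

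At the last layer,

$$\mathbb E\big|\langle\mathbf u,\mathbf Y_d\rangle+b_0-f(\mathbf x)\big|\le2d\eta+a\beta_d\le(2d+1)\eta.$$

Clipping the estimate to $[-1,1]$ cannot increase its error. Let $\psi(\mathbf y)$ be the expected clipped estimate when the procedure starts at $\mathbf Y_0=\mathbf y$. For large $k$, Lemma 3 applies with $\alpha=(2d+1)\eta$. It gives $\tau(k,d,k)\le C_d\,k\log\beta_0/\beta_0$, which is the stated bound.

**One hidden layer of any width.** Keep these parameters with $d=1$. Let $\mathbf w_j$ be the rows of $W_1$. Let $f_t$ be the net $f$ with its $j$th hidden bias increased by $ta\|\mathbf w_j\|$, for every $j$. Each $f_t$ is 1-Lipschitz. Since $\sum_j\|\mathbf w_j\|^2\le k$, we have $|f_t-f|\le|t|\eta$.

Take $\kappa$ from Lemma 4 with $\beta=\beta_0$, and set $\psi_0=\int\kappa(t)f_t\,dt$. At the input $\mathbf x+\Delta\mathbf g$, neuron $j$ receives Gaussian noise of standard deviation $\beta_0a\|\mathbf w_j\|$. Applying (6) to each neuron gives

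$$\mathbb E\psi_0(\mathbf x+\Delta\mathbf g)=\mathbb Ef_\zeta(\mathbf x),$$

which is within $\eta$ of $f(\mathbf x)$.

The Lipschitz constant of $\psi_0$ is at most $\int|\kappa|\le\beta_1\le k^{1/4}$. By the Gaussian Poincaré inequality, $\psi_0(\mathbf x+\Delta\mathbf g)$ has standard deviation at most $\Delta k^{1/4}\le\eta$ for large $k$. So $\psi_0$, clipped to $[-1,1]$, satisfies Lemma 3 with $\alpha=2\eta$. ∎

### 8.4 Proof of Theorem 4

We have $\min(t,b)=b-\sigma(b-t)$, and $t=\sigma(t+M)-M$ for $|t|\le M$. Consider a map on a bounded set that applies a linear contraction, truncates some coordinates from above, and applies another linear contraction. By these identities, it costs one hidden layer. When such maps are composed, adjacent linear maps merge into matrices of norm at most 1.

**Part (a).** Put $N=\lfloor k/8\rfloor$. By Hoeffding's inequality, a random normalized sign vector in $\mathbb R^{k-1}$ has inner product above $\frac12$ with a fixed one with probability at most $e^{-(k-1)/8}$. Greedy selection therefore gives $2^N$ unit vectors $\mathbf c_{\mathbf s}$ with pairwise inner products at most $\frac12$. The unit vectors $\mathbf x_{\mathbf s}=(1,\mathbf c_{\mathbf s})/\sqrt2$ have pairwise inner products at most $\frac34$.

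Let $\Pi_{\mathbf s}$ be the projection onto $\{\mathbf z:\langle\mathbf z,\mathbf x_{\mathbf s}\rangle\le\frac34\}$. It truncates one coordinate in an orthonormal basis, so it costs one layer of width $k$. It sends $\mathbf x_{\mathbf s}$ to $\frac34\mathbf x_{\mathbf s}$. It fixes $0$, and it fixes $\mathbf x_{\mathbf s'}$ and $\frac34\mathbf x_{\mathbf s'}$ for $\mathbf s'\ne\mathbf s$.

Let $f_i$ apply each $\Pi_{\mathbf s}$ with $s_i=0$ once and output the first coordinate. Then $f_i(\mathbf x_{\mathbf s})$ is $1/\sqrt2$ if $s_i=1$ and $3/(4\sqrt2)$ otherwise. The margin is $1/(8\sqrt2)>1/25$, so Lemma 2 applies.

**Part (b): the code.** Let $r$ be the largest integer with $(4r^2)^{r+1}\le k$. Choose a power of two $p\in[2r^2,4r^2)$. We use $n=p^{r+1}\le k$ input coordinates and read $N=r^r=k^{1/2-o(1)}$ bits.

Fix $I\subseteq\mathbb F_p$ of size $r$. For $\mathbf s\in\{0,1\}^{I^r}$, let $P_{\mathbf s}$ be the polynomial of degree below $r$ in each variable that equals $\mathbf s$ on $I^r$. Define the unit vector

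$$\mathbf x_{\mathbf s}(v,a)=p^{-r/2}\,\mathbb 1[P_{\mathbf s}(v)=a],\qquad(v,a)\in\mathbb F_p^r\times\mathbb F_p.$$

**A linear system for bit $i\in I^r$.** Introduce variables $\mu_v(a)$ for $v\in\mathbb F_p^j$, $0\le j\le r$, and $a\in\mathbb F_p$. For $j<r$, also introduce $\nu_v(Q)$ for each of the $p^r$ univariate polynomials $Q$ of degree below $r$. Impose $\mu_\emptyset(0)=0$ and, for $j<r$ and all $a,y\in\mathbb F_p$,

$$\nu_v\ge0,\quad\sum_Q\nu_v(Q)=1,\quad\mu_v(a)=\sum_{Q:\,Q(i_{j+1})=a}\nu_v(Q),\quad\mu_{(v,y)}(a)=\sum_{Q:\,Q(y)=a}\nu_v(Q).\tag{8}$$

Write $\mathbf z=p^{-r/2}(\mu_v(a))_{v\in\mathbb F_p^r,\,a}$. For a message $\mathbf s$, put

$$a_v=P_{\mathbf s}(v,i_{j+1},\dots,i_r),\qquad Q_v(y)=P_{\mathbf s}(v,y,i_{j+2},\dots,i_r).$$

If $s_i=1$, the indicators of $a_v$ and $Q_v$ solve the system, with $\mathbf z=\mathbf x_{\mathbf s}$.

Suppose instead that $s_i=0$, and that all constraints hold to within $\xi=1/(20rn)$. A polynomial $Q$ agrees with $Q_v$ on a fraction of $\mathbb F_p$ that is at most $r/p+\mathbb 1[Q(i_{j+1})=a_v]$. Multiply this inequality by $\nu_v(Q)$ and sum over $Q$. Negative entries of $\nu_v$ cost at most $2p^r\xi$, and the three equalities in (8) cost at most $3\xi$. Hence

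$$\frac1p\sum_y\mu_{(v,y)}(a_{(v,y)})\le\mu_v(a_v)+\frac rp+n\xi.$$

We have $\mu_\emptyset(a_\emptyset)=\mu_\emptyset(0)\le\xi$. Iterating through the $r$ levels gives

$$\langle\mathbf x_{\mathbf s},\mathbf z\rangle=p^{-r}\sum_{v\in\mathbb F_p^r}\mu_v(a_v)\le\frac{r^2}p+(rn+1)\xi\le0.6.\tag{9}$$

**Solving the system with a net.** Let $\mathbf t\in\mathbb R^S$ list the variables other than those in $\mathbf z$, and put $\mathbf w=(\mathbf z,\mathbf t/(100\sqrt S))$. The system has $\operatorname{poly}(k)$ variables and constraints, with coefficients of size at most $\operatorname{poly}(k)$. After division by a number $\Lambda\le\operatorname{poly}(k)$, it takes the form $A\mathbf w\le\mathbf b$ with $\|A\|\le1$.

With $U=(\mathrm{Id}-A^\top A)^{1/2}$, define

$$\Gamma(\mathbf w)=\mathbf w-A^\top\sigma(A\mathbf w-\mathbf b)=A^\top\min(A\mathbf w,\mathbf b)+U^2\mathbf w.$$

The map $\mathbf w\mapsto(A\mathbf w,U\mathbf w)$ is an isometry. So $\Gamma$ is 1-Lipschitz and costs one layer of polynomial width. It fixes every solution. It is also the unit gradient step for the convex function $\Phi(\mathbf w)=\frac12\|\sigma(A\mathbf w-\mathbf b)\|^2$, whose gradient is 1-Lipschitz.

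For $\mathbf x\in\mathcal B$, let $\mathbf w_T=\Gamma^T(\mathbf x,0)$, and call its first block $\mathbf z_T$. An indicator solution $\mathbf w^*$ lies within distance 3 of the starting point, so the iterates stay bounded. The standard gradient descent bound [19, Theorem 3.1] gives

$$\Phi(\mathbf w_T)\le\frac{\|\mathbf w_0-\mathbf w^*\|^2}{2T}\le\frac9{2T}.$$

Each original constraint thus holds to within $3\Lambda/\sqrt T$. This is at most $\xi$ for some $T\le\operatorname{poly}(k)$.

Now take $\mathbf x=\mathbf x_{\mathbf s}$.

- If $s_i=1$, the starting point is within $0.01$ of a solution with first block $\mathbf x_{\mathbf s}$. Hence $\|\mathbf x_{\mathbf s}-\mathbf z_T\|\le0.01$.
- If $s_i=0$, then (9) gives $\langle\mathbf x_{\mathbf s},\mathbf x_{\mathbf s}-\mathbf z_T\rangle\ge0.4$.

**The output layer.** Let $H$ be the orthogonal block-diagonal matrix whose blocks are normalized $p\times p$ Hadamard matrices. Every entry of $H\mathbf x_{\mathbf s}$ is $\pm n^{-1/2}$. Therefore

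$$F_i(\mathbf x)=\frac{\|H(\mathbf x-\mathbf z_T)\|_1}{4\sqrt n}$$

is at most $1/400$ in the first case and at least $1/10$ in the second.

To compute $F_i$, carry the state $(\mathbf x,\mathbf w)/\sqrt2$ through the $T$ layers, rescaling their biases. A linear map of norm 1 then produces $(\mathbf x-\mathbf z_T)/2$. Apply the isometry $\mathbf y\mapsto(H\mathbf y,-H\mathbf y)/\sqrt2$, then $\sigma$, and use output weights $1/\sqrt{2n}$.

The nets $f_i=F_i(0)-F_i$ thus belong to $\mathcal N(k,k^C,k^C)$. They read $N$ bits with margin $39/800>1/25$, and Lemma 2 applies. ∎

### 8.5 Proof of Theorem 5

Take $\ell=1$ in (5), and discard one bit if necessary to make $N$ even. This gives nets $f_i\in\mathcal N(k,1,k)$ with $f_i(\mathbf x_{\mathbf s})=2\gamma s_i$, where $\gamma=\omega^{-7}$ and $N/2\ge k/\omega^3$. Define

$$\mathbf y_{\mathbf s}=\tfrac14\Big(\mathbf x_{\mathbf s},\sqrt{1-\|\mathbf x_{\mathbf s}\|^2},1\Big),\qquad D_i(\mathbf y)=\tfrac18f_i(4y_1,\dots,4y_k)+\tfrac12\sigma(y_{k+2}).$$

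The net $f_i(4\,\cdot)/4$ has the same weight matrices as $f_i$, so $D_i\in\mathcal N(k+2,1,k+1)$. Moreover,

$$\|\mathbf y_{\mathbf s}\|^2=\tfrac18,\qquad D_i(0)=0,\qquad D_i(\mathbf y_{\mathbf s})=\tfrac18+\tfrac\gamma4s_i.$$

Let the data be uniform on the points $\mathbf y_{\mathbf s}$ with $\sum_is_i=N/2$, and let the generator output 0. Let $\mathcal X$ consist of these points and 0. Then $W_2^2=\frac18$. For a convex combination $D=\sum_iw_iD_i$,

$$J(D)=\frac18-\frac\gamma4\Big(\max_{\sum_is_i=N/2}\langle\mathbf w,\mathbf s\rangle-\frac12\Big).$$

The maximum is at least $\frac12$, with equality for uniform weights. It equals 1 whenever $\mathbf w$ has at most $N/2$ nonzero entries. Both claims follow with $\mathcal F=\{D_1,\dots,D_N\}$. ∎
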